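\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\title{R\'enyi Differential Privacy in the Shuffle Model:\\ A Short Proof by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shuffling makes the reports of $n$ locally private users much more private than any single report. Chen, Cao and Ge quantified this effect: an adaptive $\epsilon_0$-locally private process, run in random order, is approximately $2e^{\epsilon_0/2}/\sqrt{n-1}$-Gaussian differentially private, and approximately $(\lambda,2e^{\epsilon_0}\lambda/(n-1))$-R\'enyi differentially private. Their argument combines the clone reduction of Feldman, McMillan and Talwar with a multivariate central limit theorem. We give a short proof that needs neither. First, we represent each report as a uniform point under the graph of its density, which makes the likelihood ratio of the whole adaptive transcript a ratio of two counts. Second, we generate the difference of the counts from the signs of Gaussian variables. The only estimate quoted is the binomial Chernoff bound. The proof covers every $\epsilon_0>0$, and it replaces ``approximately'' by an explicit error that is exponentially small in $ne^{-\epsilon_0}$.

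\medskip\noindent
\textbf{Index Terms:} R\'enyi Differential Privacy, Gaussian Differential Privacy, Shuffle Model, Likelihood Ratio
\end{abstract}

\section{Introduction}
R\'enyi Differential Privacy (RDP) \cite{Mir} measures privacy loss through moments of a likelihood ratio. Gaussian Differential Privacy (GDP) \cite{DRS} measures it through the power of hypothesis tests. Both compose by simple rules, which makes them well suited to iterative algorithms.

In the shuffle model, users protected by Local Differential Privacy (LDP) are queried in a secret random order, and this amplifies their privacy \cite{EFM,CSU,BBGN}. Successive analyses \cite{EFM,GDD,FMT1,FMT2} brought the RDP bound of order $\lambda$ down to $O(e^{\epsilon_0}\lambda/n)$. The main result of Chen, Cao and Ge \cite[Theorem 2 and Corollary 2]{CCG} is an asymptotic GDP guarantee that gives this bound the constant $2$, for every $\epsilon_0$.

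The route to that result is long, however. The clone reduction \cite{FMT1} first simulates the process from a pair of multinomial vectors. These are replaced by Gaussian vectors, and the Gaussian testing problem is then solved. The error of the replacement is not carried through to the R\'enyi divergence.

In this work we prove the result directly. One exchange of two users gives the likelihood ratio, and one conditional expectation compares it with a Gaussian. The complete argument consists of the construction opening Section~\ref{sec:main} and Appendices~\ref{app:count}, \ref{app:gdp} and~\ref{app:rdp}. The same exchange also recovers the exact bound of \cite{CCG}. Table~\ref{tab} compares the approaches.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
Method & RDP bound & Ingredients\\
\midrule
Feldman et al.\ \cite{FMT2} & $O(e^{\epsilon_0}\lambda/n)$ & clone reduction, tail bounds, sub-Gaussian moments\\
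Chen et al.\ \cite{CCG} & $\approx 2e^{\epsilon_0}\lambda/(n-1)$ & clone reduction, multivariate CLT, Gaussian testing\\
This work & $\le 2e^{\epsilon_0}\lambda/(n-1)$ & one exchange, Chernoff bound, Gaussian signs\\
\bottomrule
\end{tabular}
\caption{Proofs of amplification for adaptive processes. For large $n$, the first and last rows hold for $\lambda$ up to a constant multiple of $ne^{-\epsilon_0}/\epsilon_0$.}
\label{tab}
\end{table}

\section{Preliminaries and Notations}
We collect the definitions here and defer the proofs for Section~\ref{sec:main} to the appendix. Output spaces are standard Borel. We write $\Phi$ for the standard normal distribution function. A \emph{test} is a measurable function $\phi$ with values in $[0,1]$, and $M\phi$ is its mean under the law $M$. Datasets are \emph{neighbouring} if they differ in one record. The output laws of a mechanism on two such datasets are denoted by $M_0$ and $M_1$.

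\begin{definition}[LDP]
A randomizer $\mathcal R$ is $\epsilon_0$-LDP if $\PP(\mathcal R(x)\in S)\le e^{\epsilon_0}\PP(\mathcal R(x')\in S)$ for all inputs $x,x'$ and events $S$.
\end{definition}

\begin{definition}[RDP]
For $\lambda>1$ let $D^\lambda(M_1\|M_0)=\frac1{\lambda-1}\log\int (dM_1/dM_0)^\lambda\,dM_0$. A mechanism is $(\lambda,\epsilon)$-RDP if this is at most $\epsilon$ for every ordered pair of neighbouring datasets.
\end{definition}

\begin{definition}[GDP with an error]
A mechanism is $\mu$-GDP up to $\delta$ if, for every ordered pair of neighbouring datasets and every test $\phi$,
\[
M_1\phi\le\Phi\big(\Phi^{-1}(M_0\phi)+\mu\big)+\delta .
\]
\end{definition}
Equivalently, the trade-off function, which is the least type II error at level $\alpha$, is at least $\Phi(\Phi^{-1}(1-\alpha)-\mu)-\delta$ for all $\alpha$. The case $\delta=0$ is $\mu$-GDP \cite{DRS}.

We study the same process as \cite{FMT1,CCG}. For $i=1,\dots,n$, let $\mathcal R^{(i)}(z_{1:i-1},\cdot)$ be $\epsilon_0$-LDP for every history $z_{1:i-1}$. The \emph{shuffled $\epsilon_0$-LDP adaptive process} draws a uniform permutation $\tau$ of the users, computes $z_i=\mathcal R^{(i)}(z_{1:i-1},x_{\tau(i)})$ in round $i$, and releases $z_{1:n}$. Throughout, $n\ge2$, $\epsilon_0>0$, and
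\[
p=e^{-\epsilon_0},\qquad \nu=(n-1)p .
\]
After relabelling users, the neighbouring datasets are $X_b=(x_1^b,x_2,\dots,x_n)$ for $b=0,1$. For fixed $\tau$ the two processes use different kernels in only one round, so
\begin{equation}\label{eq:pure}
e^{-\epsilon_0}\le dM_1/dM_0\le e^{\epsilon_0}.
\end{equation}

\section{Privacy amplification by shuffling based on two counts}\label{sec:main}
Fix a round and its history. Let $r_0,r_1,r_2,\dots,r_n$ be the densities of the report on the inputs $x_1^0,x_1^1,x_2,\dots,x_n$. Local privacy says that $r_j\ge p\,r_k$ for all $j,k$.\footnote{For discrete reports, use probability mass functions. In general, take densities with respect to $\mathcal R^{(i)}(z_{1:i-1},x_1^0)$, jointly measurable in the history and the report, and set all of them to $1$ on the null set where one of these finitely many inequalities fails. ``Area'' is the reference measure times Lebesgue measure in $t$. Densities of transcripts refer to the iterated product of these area measures.} Consider the regions
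\[
B_b=\{(z,t):0<t<p\,r_b(z)\}\quad(b=0,1),\qquad
G_j=\{(z,t):0<t<r_j(z)\}\quad(j\ge2).
\]
Each $B_b$ has area $p$, each $G_j$ has area $1$, and
\begin{equation}\label{eq:incl}
B_0\cup B_1\subseteq G_j\qquad\text{for all } j\ge2 .
\end{equation}

On the dataset $X_b$, let user $1$ answer with a uniform point of $B_b$, and let user $j\ge2$ answer with a uniform point of $G_j$. A region always means the region of the current round, given the earlier reports. Write $y_i=(z_i,t_i)$ for the answer in round $i$, and $\PP_b,\E_b$ for probability and expectation. The coordinates $z_{1:n}$ have law $M_b$, so every test on the real output is also a test on the transcript $y=y_{1:n}$. Define
\[
U_0=\#\{i:y_i\in B_0\},\qquad U_1=\#\{i:y_i\in B_1\}.
\]

\begin{lemma}\label{lem:count}
There is a function $c\ge0$, the same for $b=0$ and $b=1$, such that the transcript has density $c(y)\,U_b(y)$ under $\PP_b$.
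\end{lemma}

Thus the likelihood ratio is $U_1/U_0$, however the randomizers adapt to the history.

\subsection{The Exact RDP Bound from the Counts}
Applied to two disjoint regions, Lemma~\ref{lem:count} gives the exact bound of \cite[Theorem 1 and Corollary 1]{CCG}. We state it for the pair of distributions from \cite{FMT1}, which is the pair used in the proof in \cite{CCG}. It is not needed for the main theorem.

\begin{theorem}\label{thm:exact}
Let $C\sim Bin(n-1,p)$, $A\sim Bin(C,1/2)$ and, independently, $\Delta\sim Bern(\frac1{1+p})$. Let $P$ and $Q$ be the laws of $(A+\Delta,C-A+1-\Delta)$ and $(A+1-\Delta,C-A+\Delta)$, and let $h$ be their trade-off function. The shuffled $\epsilon_0$-LDP adaptive process is $(\lambda,D^\lambda(P\|Q))$-RDP for every $\lambda>1$, and
\[
e^{(\lambda-1)D^\lambda(P\|Q)}
=\mathop{\E}_{(u_0,u_1)\sim Q}\Big(\frac{u_0+pu_1}{pu_0+u_1}\Big)^{\lambda}
=\int_0^1|h'(\alpha)|^{1-\lambda}\,d\alpha .
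\]
\end{theorem}

\subsection{The Asymptotic RDP Bound from the Counts}
Both counts are close to $\nu$. Apart from the contribution of user $1$, their difference is a sum of at most about $2\nu$ fair signs. A fair sign is the sign of a Gaussian variable, and this leads to the main theorem. Set
\[
\sigma=\sqrt{3.92/\nu},\qquad \delta=4e^{-\nu/500}.
\]

\begin{theorem}[Main theorem]\label{thm:gdp}
For all $n\ge2$ and $\epsilon_0>0$, the shuffled $\epsilon_0$-LDP adaptive process is $\sigma$-GDP up to $\delta$. In particular, it is $\frac{2e^{\epsilon_0/2}}{\sqrt{n-1}}$-GDP up to $\delta$.
\end{theorem}

This is \cite[Theorem 2]{CCG} with an explicit error. The rates reported there are $O(n^{-1/2})$ in theory and about $O(1/n)$ numerically. Here the error is exponentially small for each $\epsilon_0$, and it passes to the R\'enyi divergence by one integration.

\begin{corollary}\label{cor:rdp}
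For all $n\ge2$, $\epsilon_0>0$ and $\lambda>1$,
\begin{equation}\label{eq:rdp}
D^\lambda(M_1\|M_0)\le\frac{1.96\,e^{\epsilon_0}\lambda}{n-1}+\frac{\lambda}{\lambda-1}\,e^{(\lambda-1)\epsilon_0}\,\delta .
\end{equation}
Consequently the process is $\big(\lambda,\frac{2e^{\epsilon_0}\lambda}{n-1}\big)$-RDP, with no error term, whenever $\lambda\ge2$ and
\begin{equation}\label{eq:range}
(\lambda-1)\epsilon_0+\log(100\nu)\le\nu/500 .
\end{equation}
\end{corollary}

For any $\epsilon_0>0$ and $\lambda\ge2$, condition \eqref{eq:range} holds for all large $n$. Hence Corollary~\ref{cor:rdp} contains \cite[Corollary 2]{CCG}.

Some error term is unavoidable. Take binary randomized response, with $X_0$ all zeros and $X_1$ containing a single one. The all-zero output has probability $(1+p)^{-n}\ge e^{-np}$ on $X_0$, and $p$ times that probability on $X_1$. Therefore
\[
D^\lambda(M_0\|M_1)\ge\epsilon_0-\frac{np}{\lambda-1}.
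\]
At $\lambda=1+2np/\epsilon_0$ the right side is $\epsilon_0/2$, whereas $2\lambda/\nu\to4/\epsilon_0$ as $n\to\infty$. So for $\epsilon_0\ge3$ and large $n$, the bound $2\lambda/\nu$ fails at this order, and the range \eqref{eq:range} is optimal up to a constant factor. Since $\mu$-GDP implies $(\lambda,\mu^2\lambda/2)$-RDP at every order \cite{DRS}, Theorem~\ref{thm:gdp} would also be false with $\delta=0$.

\subsection{Comparison of Proofs under the Shuffle Model}
The idea that other users imitate user $1$ comes from the privacy blanket of Balle et al.\ \cite{BBGN} and the clones of Feldman et al.\ \cite{FMT1}. The latter is the closest precursor of Lemma~\ref{lem:count}. It writes every randomizer as a mixture with fixed weights and constructs a simulator from the numbers of clones. A ratio of counts then appears as the likelihood ratio of the reduced pair; see also \cite[Lemma A.2]{CCG}. Our three pieces $B_0\setminus B_1$, $B_1\setminus B_0$ and $B_0\cap B_1$ parallel the three shared components of the corrected decomposition in \cite[Section 7]{FMT2}, discussed further by Su et al.\ \cite{SCW}. Those components have weights that depend on the randomizer. In Lemma~\ref{lem:count} the areas of the pieces never enter the likelihood ratio, so they may change from round to round, and no simulator is required.

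After the clone reduction, Chen et al.\ \cite{CCG} prove a multinomial central limit theorem by characteristic functions, apply the Neyman--Pearson lemma to Gaussian vectors, and invert a covariance matrix. Our proof of Theorem~\ref{thm:gdp} uses none of these steps. It also avoids a difficulty with normal approximation that Shvets \cite{Shv} points out: a trade-off error of order $n^{-1/2}$ is as large as the GDP parameter itself. Shvets obtains finer expansions for a fixed binary-input randomizer, and Takagi and Liew \cite{TL} obtain asymptotics for the blanket bound. Both treat non-adaptive protocols. Wang et al.\ \cite{WSY} give non-asymptotic trade-off bounds for numerical evaluation.

The remaining devices are borrowed. Sampling under a graph is the basis of rejection sampling. Splitting a Gaussian into its sign and modulus is the classical way to compare Rademacher and Gaussian sums \cite[Chapter 4]{LT}. The integral used for Corollary~\ref{cor:rdp} is a standard representation of divergences \cite{SV}, and we cut it off using pure privacy, as is done in \cite{GDD,FMT2}.

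We have not optimized the constant $500$. Condition \eqref{eq:range} requires $\nu$ to be at least several thousand, so for smaller populations one should evaluate the finite sum in Theorem~\ref{thm:exact}.

\section{Application}
Shuffled noisy stochastic gradient descent, as considered in \cite{CCG}, splits the data into blocks and visits them in a fresh uniformly random order in each epoch. Its privacy guarantee now holds as an exact inequality.

\begin{theorem}
Suppose there are $n$ blocks and $k$ epochs, and that each update, given the earlier ones, is $\epsilon_0$-LDP in the block it reads. If $\lambda\ge2$ satisfies \eqref{eq:range}, then the sequence of iterates is $\big(\lambda,\frac{2ke^{\epsilon_0}\lambda}{n-1}\big)$-RDP.
\end{theorem}
\begin{proof}
Given the earlier iterates, each epoch is a shuffled $\epsilon_0$-LDP adaptive process, so Corollary~\ref{cor:rdp} applies to it. RDP parameters of the same order add under adaptive composition \cite[Proposition 1]{Mir}.
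\end{proof}

\section{Conclusion}
Once each report carries one extra coordinate, the likelihood ratio of a shuffled adaptive process is a ratio of two nearly binomial counts. The GDP and RDP bounds of Chen, Cao and Ge follow from this identity without a limit theorem, for every local privacy budget, and with an exponentially small error.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:count}}\label{app:count}
\begin{proof}
Fix $y$. This fixes all regions in all rounds. Given $\tau$, the density at $y$ is $1/p$ if every point lies in the region of the user assigned to its round, and it is $0$ otherwise. Let $c_i$ be the number of ways to assign users $2,\dots,n$ to the rounds other than $i$ so that the point of each user $j$ lies in $G_j$. This number does not depend on $b$. Summing over the round of user $1$, the density under $\PP_b$ is
\[
\frac1{p\,n!}\sum_{i:\ y_i\in B_b}c_i .
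\]
If $y_i$ and $y_k$ both lie in $B_0\cup B_1$, then by \eqref{eq:incl} each of them suits every user $j\ge2$. Moving the occupant of round $k$ to round $i$ is then a bijection showing $c_i=c_k$. So all the terms, for both values of $b$, are equal, and there are $U_b$ of them.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}
This subsection is not used later, and the regions are redefined only within it.
\begin{proof}
Following \cite{KOV}, put $s_b=(r_b-p\,r_{1-b})/(1-p)$. These are probability densities, with $r_b=(s_b+p\,s_{1-b})/(1+p)$ and $s_0+s_1=r_0+r_1$. Take
\[
B_0=\{0<t<\tfrac p2s_0(z)\},\qquad B_1=\{\tfrac p2s_0(z)<t<\tfrac p2(s_0(z)+s_1(z))\}.
\]
These disjoint regions have area $p/2$ and satisfy \eqref{eq:incl}, so Lemma~\ref{lem:count} holds with the same proof. As user $1$ is queried once, $z_{1:n}$ has law $M_b$ under the mixture $(\PP_b+p\,\PP_{1-b})/(1+p)$. Under these two mixtures $(U_0,U_1)$ has laws $P$ and $Q$. The likelihood ratio of the transcripts is $(U_0+pU_1)/(pU_0+U_1)$. It depends only on the counts, so it is also $dP/dQ$. This gives the first equality, and Jensen's inequality gives $D^\lambda(M_0\|M_1)\le D^\lambda(P\|Q)$.

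By the Neyman--Pearson lemma, $h$ is a polygon with one segment of width $P(u)$ and slope $-Q(u)/P(u)$ for each outcome $u$, steepest first. Hence $\int_0^1|h'|^{1-\lambda}=\sum_uP(u)^\lambda Q(u)^{1-\lambda}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gdp}}\label{app:gdp}
\begin{proof}
We may assume $\delta<1$, so that $\nu>500$.

\smallskip\noindent\emph{Step 1: the counts are close to $\nu$.}
Given $\tau$ and the past, each user $j\ge2$ lands in $B_0$ with probability exactly $p$, and likewise in $B_1$. So each count is a $Bin(n-1,p)$ variable plus $0$ or $1$. The Chernoff bound states that $\PP(|W-\nu|\ge\eta\nu)\le2e^{-\eta^2\nu/(2+\eta)}$ for $\eta>0$ and a binomial variable $W$ of mean $\nu$. Take $\eta=1/15$ and note that $\nu/15+1\le\nu/14$. Then the event
\[
\Gamma=\{|U_0-\nu|\le\nu/14,\ \ |U_1-\nu|\le\nu/14\}
\]
satisfies $\PP_1(\Gamma^c)\le4e^{-\nu/465}\le\delta$.

\smallskip\noindent\emph{Step 2: Gaussian signs.}
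Since $B_0$ and $B_1$ have equal area, a user $j\ge2$ is as likely to land in $B_1\setminus B_0$ as in $B_0\setminus B_1$. We may therefore generate the process under $\PP_0$ with the help of independent standard Gaussians $g_1,g_2,\dots$, as follows. Each user $j\ge2$ first decides, with the correct probability, whether to land in the union of these two pieces. If so, the user takes the next unused $g_l$ and picks a uniform point of $B_1\setminus B_0$ when $g_l>0$, and of $B_0\setminus B_1$ otherwise.

Let $K$ be the number of Gaussians used. User $1$ lands in $B_0$, so
\[
U_1-U_0\le\sum_{l\le K}\sgn g_l .
\]
The pair $(\tau,y)$ determines $K$ and the first $K$ signs. The process never reads the moduli $|g_l|$ or the later signs, so
\[
\E_0[g_l\mid\tau,y]=\sqrt{2/\pi}\,\sgn(g_l)\,\one\{l\le K\}.
\]
On $\Gamma$ we have $K\le U_0+U_1\le m$, where $m=\lfloor15\nu/7\rfloor$. Thus the standard Gaussian variable $Z=(g_1+\dots+g_m)/\sqrt m$ satisfies
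\begin{equation}\label{eq:gauss}
U_1-U_0\le\sqrt{\pi m/2}\;\E_0[Z\mid\tau,y]\qquad\text{on }\Gamma .
\end{equation}

\smallskip\noindent\emph{Step 3: tests.}
Let $\phi$ be a test, and write $M_b\phi=\Phi(a_b)$. We must show $\Phi(a_1)\le\Phi(a_0+\sigma)+\delta$. If $a_0$ or $a_1$ is infinite, they are equal by \eqref{eq:pure}. So assume that both are finite and $a_1>a_0+\sigma$.

Put $\psi=\phi\,\one_\Gamma\one\{U_1>U_0\}$, a function of $y$. Lemma~\ref{lem:count}, Step 1 and \eqref{eq:gauss} give
\[
\Phi(a_1)-\Phi(a_0)-\delta
\le\E_0\Big[\phi\,\one_\Gamma\frac{U_1-U_0}{U_0}\Big]
\le\frac{14}{13\nu}\,\E_0[\psi\,(U_1-U_0)]
\le\frac{14}{13\nu}\sqrt{\frac{\pi m}2}\;\E_0[\psi Z].
\]
The last coefficient is at most $\sqrt{210\pi/(169\nu)}<\sigma$.

Suppose first that $a_0+a_1\le0$. Then $a_0<0$ and $|a_1|\le|a_0|$. Since $0\le\psi\le\phi\le1$,
\[
\E_0[\psi Z]\le\E(Z+a_0)_+-a_0\Phi(a_0)=\Phi'(a_0)=\min_{[a_0,a_1]}\Phi' .
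\]
Consequently
\begin{equation}\label{eq:min}
\Phi(a_1)-\Phi(a_0)\le\delta+\sigma\min_{[a_0,a_1]}\Phi' .
\end{equation}
Exchanging the datasets and replacing $\phi$ by $1-\phi$ turns $(a_0,a_1)$ into $(-a_1,-a_0)$ and leaves \eqref{eq:min} unchanged. So \eqref{eq:min} also holds when $a_0+a_1>0$. Finally, $[a_0,a_0+\sigma]\subseteq[a_0,a_1]$, so the last term of \eqref{eq:min} is at most $\Phi(a_0+\sigma)-\Phi(a_0)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:rdp}}\label{app:rdp}
\begin{proof}
Let $L=dM_1/dM_0$, and let $\Lambda=e^{\sigma Z-\sigma^2/2}$ with $Z$ standard Gaussian. For $\gamma>0$ write $M_0(L>\gamma)=\Phi(a)$. Theorem~\ref{thm:gdp}, applied to the test $\one\{L>\gamma\}$, gives
\[
\E_0(L-\gamma)_+-\delta\le\Phi(a+\sigma)-\gamma\Phi(a)=\E\big[(\Lambda-\gamma)\one\{Z>-a\}\big]\le\E(\Lambda-\gamma)_+ .
\]
Integrate against $\lambda(\lambda-1)\gamma^{\lambda-2}\,d\gamma$ over $0<\gamma<e^{\epsilon_0}$. Since $x^\lambda=\int_0^\infty\lambda(\lambda-1)\gamma^{\lambda-2}(x-\gamma)_+\,d\gamma$ for $x\ge0$, and $L\le e^{\epsilon_0}$ by \eqref{eq:pure}, we get
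\[
\E_0L^\lambda\le\E\Lambda^\lambda+\lambda e^{(\lambda-1)\epsilon_0}\delta
=e^{\lambda(\lambda-1)\sigma^2/2}+\lambda e^{(\lambda-1)\epsilon_0}\delta .
\]
Now \eqref{eq:rdp} follows from $\log(x+w)\le\log x+w$ for $x\ge1$ and $w\ge0$. If $\lambda\ge2$ and \eqref{eq:range} holds, the last term of \eqref{eq:rdp} is at most $0.04\lambda/\nu$, so the total is at most $2\lambda/\nu=2e^{\epsilon_0}\lambda/(n-1)$.
\end{proof}

\end{document}
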